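# Sharp limits of noise level tuning for large-scale unconstrained DFO problems with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for derivative-free optimization (DFO) with noise bounded by $\omega$ usually need a step size matched to $\omega$ and to a smoothness constant $M$. We determine what is lost when $(M,\omega)$ is only known to lie in a given finite set and the solver must name $k$ points, one of which has a small gradient. Let the Hölder smoothness order be $\beta\ge2$ and the failure probability below $1/(k+1)$. Let the number $N$ of evaluations lie between a polynomial in the problem parameters and $e^{n/32}$, where $n$ is the dimension. Then the best worst-case gradient accuracy is $M^{1/\beta}(a\omega)^{1-1/\beta}$, with $a\asymp\sqrt{n/\ln N}$ for $\beta=2$ and $a\asymp\sqrt{n/\ln N}+\Gamma_k$ for $\beta>2$. Here $\Gamma_k$ is an explicit measure of the prior uncertainty. For $\beta=2$, a new step size rule replaces tuning at an additive cost in evaluations. Without any information on $(M,\omega)$, no solver with boundedly many outputs attains $o(\sqrt\omega)$ on every analytic strongly convex function.

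**Keywords** Noisy derivative-free optimization · noise level tuning · limit accuracy · lower bound · complexity bound

AMS Subject Classification: 90C30; 90C56; 90C60.

## 1 Introduction

We study the unconstrained DFO problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$

when a solver sees only values $\tilde f(x)$ with error at most $\omega$. The aim is a point at which the gradient $g$ of $f$ is small.

Kimiaei [8] proposes the randomized line search solver `VRDFON`, intended for use when neither $\omega$ nor the Lipschitz constant $L$ of $g$ is known. The stated accuracy is $\mathcal O(\sqrt{nL\omega})$ after $\mathcal O(\omega^{-1})$ evaluations. This statement has two restrictions:

• **Tuning.** By [8, (11), (13)], the initial and final step sizes must be within constant factors of the unknown number $\sqrt{\omega/L}$.

• **Identification.** The bound concerns some evaluated point. According to [8, Section 4.3.5], one cannot tell which.

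We show how far both restrictions can be removed, and when the order $\sqrt\omega$ can be improved. Under the assumptions of Section 2, the main findings are as follows:

• For Lipschitz gradients, both restrictions can be dropped. Our nested search names one point with gradient $\mathcal O(n^{1/4}\sqrt{L\omega})$, with high probability. It needs an interval containing $\sqrt{\omega/L}$, but the width of this interval affects only an additive term of the evaluation count (Theorem 1).

• For smoothness order above two, uncertainty has a price. We determine it up to constants for every finite set of candidate pairs $(M,\omega)$ and every number of outputs, for the budgets and failure probabilities of Theorem 4. The effects of dimension and uncertainty add, whereas the usual bound for a fixed difference step multiplies them.

• Without prior information, the order $\sqrt\omega$ cannot be improved with boundedly many outputs, even for analytic functions (Theorem 5).

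Section 2 gives the model and earlier work. Sections 3 and 4 describe and analyze the algorithms. Section 5 contains the lower bounds and two examples, one of which shows that the bound of [8] does not hold uniformly for `VRDFON` itself. Section 6 concludes.

## 2 Preliminaries

As in [8], we assume that

(A1) $g$ is Lipschitz continuous with constant $L$,

(A2) the level set of $f$ at the initial point $x^0$ is compact,

(A3) $|\tilde f(x)-f(x)|\le\omega$ for all $x$.

Put $\Delta:=f(x^0)-\min f$. For $\beta\ge2$, let $q:=\lceil\beta\rceil-1$ and $\theta:=1-1/\beta$. We also assume that

(A4) $\|\nabla^qf(x)-\nabla^qf(y)\|\le M\|x-y\|^{\beta-q}$ for all $x,y$, in the operator norm.

For $\beta=2$, this is (A1), and we take $L=M$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $\beta$ and may change between occurrences.

A pair $\pi=(M,\omega)$ of positive numbers is **valid** if (A3) and (A4) hold. Its natural step size and accuracy are

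$$\delta(\pi):=(\omega/M)^{1/\beta},\qquad \varepsilon(\pi):=M^{1/\beta}\omega^\theta=\omega/\delta(\pi).$$

The **size** of the problem is $(\Delta+L\delta(\pi)^2)/\omega$. Rescaling $x$ and $f$ maps any pair to any other and preserves both the size and $\|g\|/\varepsilon(\pi)$.

The **prior knowledge** of a solver is a finite set $\mathcal U$ of pairs. Finiteness costs only constant factors for compact ranges, since $M$ and $\omega$ can be rounded up to powers of two. Let $\delta_{\min}$ and $\delta_{\max}$ be the extreme values of $\delta$ on $\mathcal U$. Let $\Lambda$ be the largest of all ratios $M/M'$ and $\omega/\omega'$ in $\mathcal U$.

A solver may be adaptive and randomized. It uses at most $N$ evaluations and returns $k$ points. Fix $P\ge1$ and $0<\eta<1$. The solver has **noise factor** $a$ if, for every problem with a valid pair $(M,\omega)\in\mathcal U$ and size at most $P$,

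$$\Pr\big(\text{some returned point satisfies }\|g\|\le\varepsilon(M,a\omega)\big)\ge1-\eta .$$

We measure the uncertainty in $\mathcal U$ by

$$\Gamma_k:=\max_{\pi_0,\dots,\pi_k\in\mathcal U}\ \min_{1\le i\le k}\ \min\left\{\frac{\omega_{i-1}}{\omega_i},\Big(\frac{M_i}{M_{i-1}}\Big)^{1/(\beta-1)}\right\}\ge1,\tag{1}$$

where $\pi_i=(M_i,\omega_i)$ and repetitions are allowed. Three cases follow from the definition:

• If $M$ or $\omega$ is known, then $\Gamma_k=1$.

• If $\omega$ and $M$ vary independently over the powers of two in ranges of ratio $\Lambda_\omega$ and $\Lambda_M$, then $\Gamma_k\asymp\min\{\Lambda_\omega,\Lambda_M^{1/(\beta-1)}\}^{1/k}$.

• Always $\Gamma_k\le(\delta_{\max}/\delta_{\min})^{1/k}$. Equality holds for $\mathcal U=\{(\lambda^{(\beta-1)i},\lambda^{-i}):0\le i\le k\}$ with $\lambda\ge1$.

Table 1 lists the closest known bounds. All of them concern the case $\Gamma_1=\mathcal O(1)$.

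| class | known to the solver | noise factor | reference |
|---|---|---|---|
| $\beta=2$, nonconvex | $\delta(\pi)$ up to constants | $\mathcal O(n)$ | [2, 3, 8] |
| $\beta=2$, strongly convex | $M,\omega$ | between $c\sqrt{n/\ln N}$ and $C\sqrt n$ | Pasechnyuk-Vilensky et al. [15] |
| $\beta>2$, strongly convex | $M$ | between $c\sqrt{n/\ln N}$ and $C\sqrt n$ | Loginov et al. [12] |

Table 1: Known limit accuracies. The last two rows translate bounds on function values, for a bounded condition number.

In practice, the noise level is estimated as in Moré & Wild [14], and a difference step is adapted to it as in Shi et al. [16]. Our lower bounds apply to all such procedures. Carmon & Hinder [6] study a price of adaptivity for stochastic gradient methods.

Several earlier ideas enter our proofs:

• Reading one data set as both noisy and exact is the argument of Bakushinskii [1] for ill-posed problems. Comparing estimates across scales goes back to Lepskii [10]. For $k=1$, (1) is akin to the between-class modulus of Cai & Low [5].

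• A point that is stationary at all scales is the goal of implicit filtering (Gilmore & Kelley [7]), where it is sought by restarts.

• High-order differences along random directions are analyzed in [12]. Averaging selected directions is familiar from evolution strategies [4].

• Hiding a direction in a cone is the method of [11, 12, 15].

We need two standard facts about the sphere.

**Proposition 1** *Let $u,u_1,\dots,u_S$ be independent and uniform on the unit sphere.*

*(i) If $\psi$ is odd and 1-Lipschitz, then $\mathbf Ee^{t\psi(u)}\le e^{t^2/n}$ for all real $t$.*

*(ii) There is an absolute constant $0<c_0\le1$ such that, for $\|v\|=1$ and $\ln(eS)\le n$,*

$$\Pr\Big(\max_i|v^Tu_i|\ge c_0\sqrt{\ln(eS)/n}\Big)\ge\tfrac12 .$$

*Proof* Part (i) follows from the logarithmic Sobolev inequality on the sphere, which gives the bound $e^{t^2/(2n-2)}$; see [9, Chapter 5].

For (ii), take $v=e_1$ and normalize standard Gaussian vectors. With probability at least $3/4$, the largest modulus of their first coordinates is at least $c\sqrt{\ln(eS)}$. For the maximizing vector, the other coordinates have squared norm at most $4n$ with probability at least $3/4$. Both events together give the claim. □

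## 3 Proposed algorithms

We describe a nested search `NS` for $\beta=2$ and a selecting descent `SD` for general $\beta$. Both use a direction routine `DIR`, and `SD` also uses a slope estimate `SLP`.

Choose an integer $S\ge1$ with $\ln(eS)\le n$, and put

$$\rho:=\sqrt{n/\ln(eS)},\qquad B:=n+\lceil8\ln(3N/\eta)\rceil .$$

The step sizes are $h_j:=2^{-j}\sqrt n\,\delta_{\max}$ for $0\le j\le m$, where $m\ge1$ is the first index with $h_m\le\delta_{\min}$. For any pair $\pi'=(M',\omega')$ with $\delta_{\min}\le\delta(\pi')\le h_0$, some $h_j$ lies in $[\delta(\pi')/2,\delta(\pi')]$. Hence

$$\min_j\big(M'h_j^{\beta-1}+\omega'/h_j\big)\le3\varepsilon(\pi').\tag{2}$$

### 3.1 `NS`, a nested search

`NS` replaces every rejected step by two attempts of half the length. A larger step size is restored when both attempts are complete. This keeps the current point close to a rejected test at every larger scale.

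**Algorithm 1** `NS`

1. Set $x:=x^0$ and $\tau:=\infty$.
2. Start a **sweep**: set $\bar\tau:=0$ and call `STEP`$(0)$ repeatedly until the sweep ends.
3. Record $x$. If $\bar\tau=0$, stop. Otherwise set $\tau:=\bar\tau/2$ and go to line 2.

When `NS` stops or exhausts its budget, it returns the last recorded point.

**Algorithm 2** `STEP`$(j)$

1. If $j=m+1$, end the sweep and abandon all open calls.
2. Set $d:=$ `DIR`$(x,h_j)$, $y:=x-h_jd$, and $G:=\tilde f(x)-\tilde f(y)$.
3. If $G>\tau$, accept the step: set $x:=y$ and return.
4. Otherwise set $\bar\tau:=\max\{\bar\tau,G\}$ and call `STEP`$(j+1)$ twice.

We call line 2 a **test** and $G$ its **gain**.

### 3.2 `SD`, a selecting descent

Write $\pi\prec\pi'$ if both $\omega/\omega'$ and $(M'/M)^{1/(\beta-1)}$ exceed $\Gamma_k$. By (1), this strict partial order has no chain of $k+1$ elements. As in Mirsky's theorem [13], group the pairs by the length of the longest chain ending at them. This splits $\mathcal U$ into at most $k$ **groups** of mutually incomparable pairs.

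**Algorithm 3** `SD`. Put $K:=\lceil P^2\rceil$. For each group $\mathcal A$:

1. For each $i=0,\dots,m$, start at $x^0$ and repeat the following $K$ times.
   - Compute $d_j:=$ `DIR`$(x,h_j)$ and $s_j:=$ `SLP`$(x,d_j,\mathcal A)$ for $0\le j\le m$.
   - Give $x$ the **score** $\nu:=\max_js_j$.
   - For a maximizing $j$, set $x:=x-h_iK^{-1/2}d_j$.
2. Return the point of least score in these $m+1$ runs.

### 3.3 `DIR`, an averaged direction

Fix central difference weights $a_1,\dots,a_q$ such that

$$D_h\phi(x;u):=\frac1h\sum_{i=1}^qa_i\big(\phi(x+ihu/q)-\phi(x-ihu/q)\big)$$

equals $\nabla\phi(x)^Tu$ for polynomials of degree at most $q$. Put $A:=2\sum_i|a_i|$.

`DIR`$(x,h)$ draws $B$ independent batches. Each consists of $S$ independent uniform unit vectors and their negatives. In batch $b$, it selects a vector $w_b$ maximizing $D_h\tilde f(x;\cdot)$. It returns $W/\|W\|$, where $W:=\sum_bw_b$, or any unit vector if $W=0$. One call uses $2qSB$ evaluations.

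### 3.4 `SLP`, a slope estimate

`SLP`$(x,d,\mathcal A)$ considers all $\pi'=(M',\omega')\in\mathcal A$ and $s\in\mathbb R$ with

$$|D_{h_j}\tilde f(x;d)-s|\le A\big(M'h_j^{\beta-1}+\omega'/h_j\big)\quad\text{for }0\le j\le m.\tag{3}$$

It picks a solution with least $\varepsilon(\pi')$ and returns its $s$. If there is no solution, it returns zero.

## 4 Accuracy and complexity analysis

Throughout this section, (A1)–(A4) hold with $\pi=(M,\omega)\in\mathcal U$.

### 4.1 Bounds on $g^Td$

Let $T$ be the Taylor polynomial of $f$ of degree $q$ at $x$. By (A4), $\|\nabla(f-T)(y)\|\le M\|y-x\|^{\beta-1}$. Therefore

$$r(u):=D_hf(x;u)-g(x)^Tu=D_h(f-T)(x;u)$$

is odd and $AMh^{\beta-1}$-Lipschitz on the unit ball. For unit vectors $u$, this and (A3) give

$$|r(u)|\le AMh^{\beta-1},\qquad|D_h\tilde f(x;u)-g(x)^Tu-r(u)|\le A\omega/h.\tag{4}$$

**Proposition 2** *With probability at least $1-3e^{-B/8}$, the result $d$ of* `DIR`$(x,h)$ *satisfies*

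$$g(x)^Td\ge c\|g(x)\|-C\big(Mh^{\beta-1}+\rho\omega/h\big).\tag{5}$$

*Proof* Write $g=g(x)$ and $\ell=\ln(eS)$. Let $\max^b$ denote the maximum over batch $b$.

For odd 1-Lipschitz $\psi$, Proposition 1(i) gives $\mathbf Ee^{t\max^b\psi}\le e^{\ell+t^2/n}$. Markov's inequality with $t=\frac52\sqrt{n\ell}$ yields

$$\Pr\Big(\sum_b{\max}^b\psi>5B/\rho\Big)\le e^{-5B}.$$

Apply this to the linear forms given by a $\frac12$-net of the sphere with at most $5^n$ points, and to $r/(AMh^{\beta-1})$. Since $B\ge n$, except with probability $2e^{-3B}$ we have

$$\|W\|\le10B/\rho,\qquad\sum_b{\max}^b|r|\le5AMh^{\beta-1}B/\rho .$$

By Proposition 1(ii) and Hoeffding's inequality, except with probability $e^{-B/8}$, at least $B/4$ batches have $\max^bg^Tu\ge c_0\|g\|/\rho$. In the other batches this maximum is nonnegative.

By (4) and the choice of $w_b$,

$$g^Tw_b\ge{\max}^bg^Tu-2{\max}^b|r|-2A\omega/h.$$

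Put $E:=Mh^{\beta-1}+\rho\omega/h$. Summation over $b$ gives

$$g^TW\ge(B/\rho)\big(c_0\|g\|/4-10AE\big).$$

If $\|g\|\ge80AE/c_0$, it follows that $g^Td\ge c_0\|g\|/80$. Otherwise (5) follows from $g^Td\ge-\|g\|$. □

Every call uses fresh random vectors, and there are at most $N$ calls. By the choice of $B$, (5) holds in all calls with probability at least $1-\eta$. The rest of this section works on that event.

**Proposition 3** *If $\pi\in\mathcal A$ and $\|d\|=1$, the result $s$ of* `SLP`$(x,d,\mathcal A)$ *satisfies*

$$|s-g(x)^Td|\le6A\,\Gamma_k^\theta\,\varepsilon(\pi).$$

*Proof* By (4), the pair $\pi$ and the number $g(x)^Td$ solve (3). Thus the chosen pair $\pi'$ has $\varepsilon(\pi')\le\varepsilon(\pi)$.

Put $\bar\pi:=(\max\{M,M'\},\max\{\omega,\omega'\})$. Then $\delta(\bar\pi)$ lies between $\delta(\pi)$ and $\delta(\pi')$. The two instances of (3), together with (2), give

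$$|s-g(x)^Td|\le6A\varepsilon(\bar\pi).$$

If $\bar\pi$ is $\pi$ or $\pi'$, we are done. If $\omega>\omega'$ and $M'>M$, then

$$\varepsilon(\bar\pi)=\Big(\frac\omega{\omega'}\Big)^\theta\varepsilon(\pi')=\Big(\frac{M'}M\Big)^{\theta/(\beta-1)}\varepsilon(\pi).$$

Since $\pi\not\prec\pi'$, one of the two prefactors is at most $\Gamma_k^\theta$. The remaining case follows in the same way from $\pi'\not\prec\pi$. □

### 4.2 Bounds for `NS`

**Theorem 1** *Let $\beta=2$ and $\rho\le a\le n$. If*

$$N\ge CSB\Big(\frac\Delta{a\omega}+m\ln(2m)\Big),$$

*then, with probability at least $1-\eta$, the point returned by* `NS` *satisfies $\|g\|\le C\sqrt{aL\omega}$.*

*Proof* **Accuracy.** By downward induction on $j$, the current point stays within $h_j$ of its initial position during a call of `STEP`$(j)$.

When a sweep ends at $x$, one call is open at each level $j\le m$. Its test was made at a point $z_j$ with $\|x-z_j\|\le h_j$ and had gain at most $\bar\tau$. By (A1) and (A3), the direction $d$ of this test satisfies

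$$h_jg(z_j)^Td\le\bar\tau+Lh_j^2/2+2\omega .$$

Combine this with (5) and $\|g(x)-g(z_j)\|\le Lh_j$. Since $\rho\ge1$, we obtain

$$\|g(x)\|\le C\min_{0\le j\le m}\Big(Lh_j+\frac{\rho\omega+\bar\tau}{h_j}\Big).\tag{6}$$

If $\bar\tau\le a\omega$, then (2) with $\pi'=(L,a\omega)$ gives the claimed accuracy. The final value of $\bar\tau$ at least halves from sweep to sweep. So the bound holds for the first sweep ending with $\bar\tau\le a\omega$ and for all later ones.

**Complexity.** We count the tests up to the end of that first sweep. All thresholds $\tau$ used so far exceed $a\omega/2$, and $\tilde f$ can decrease by at most $\Delta+2\omega$. Hence the number of accepted steps is at most

$$Y:=2(\Delta+2\omega)/(a\omega).$$

Every gain is at most $\Delta+2\omega$, so there are at most $1+\max\{0,\log_2Y\}$ sweeps.

The completed calls of `STEP` form full binary trees whose leaves are the accepted steps. They therefore make at most $2Y$ tests. The abandoned calls make $m+1$ tests per sweep. Since

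$$(m+1)\log_2Y\le Y+(m+1)\log_2(m+1),$$

there are $\mathcal O(Y+m\ln(2m))$ tests in total. Each costs $2SB+1$ evaluations. □

The number $a$ is not an input of `NS`. For $S=1$ and $\ln(N/\eta)\le n$, we have $B=\mathcal O(n)$. Then $a=n$ gives the accuracy $\mathcal O(\sqrt{nL\omega})$ of [8], at a named point, after

$$\mathcal O\big(\Delta/\omega+nm\ln(2m)\big)$$

evaluations, where $m=\lceil\log_2(\sqrt n\,\delta_{\max}/\delta_{\min})\rceil$. The choice $a=\sqrt n$ gives the accuracy $\mathcal O(n^{1/4}\sqrt{L\omega})$ and multiplies the first term by $\sqrt n$.

### 4.3 Bounds for `SD`

**Theorem 2** *If $N\ge Ckm^3P^2SB$, then* `SD` *has noise factor at most $C(\rho+\Gamma_k)$.*

*Proof* There are at most $k(m+1)K$ iterations, each with $m+1$ calls of `DIR` and of `SLP`. So the budget suffices.

Consider the group containing $\pi$, and put $E:=C\varepsilon(M,(\rho+\Gamma_k)\omega)$. Use (5), Proposition 3, and (2) with $\pi'=(M,\rho\omega)$. They show that, at every iterate, the score $\nu$ and the selected direction $d$ satisfy

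$$\nu\ge c\|g(x)\|-E,\qquad g(x)^Td\ge\nu-E.\tag{7}$$

Take a run with $h_i\in[\delta(\pi)/2,\delta(\pi)]$, and put $\alpha:=h_iK^{-1/2}$. By (7), each of its steps decreases $f$ by at least $\alpha(\nu-E)-L\alpha^2/2$. Summing over its $K$ steps and using the size bound, we get

$$\min\nu\le E+\frac{L\alpha}2+\frac\Delta{\alpha K}\le E+\frac{2P\omega}{\delta(\pi)\sqrt K}\le E+2\varepsilon(\pi).$$

The first inequality in (7) now bounds the gradient at the returned point by $CE$. □

## 5 Lower bounds

Except in Proposition 6, we take $x^0=0$.

### 5.1 A bound caused by the dimension

The following bound is of the type proved in [12, 15]. We give a proof for our model.

**Proposition 4** *Let $\eta<\frac12$, $P\ge C\sqrt n$, and $\max\{8,k\}\le N\le e^{n/32}$. Then every solver has noise factor at least $c\sqrt{n/\ln N}$.*

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and to zero on $[4,\infty)$. For a unit vector $v$, put

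$$f_v(x):=\tfrac H2\|x\|^2-\chi(\|x\|^2)\,v^Tx .$$

For a large absolute constant $H\ge1$, the Hessian eigenvalues lie in $[H/2,2H]$ and the minimizer is $v/H$. Moreover, (A4) holds with $M=C$.

Put $t:=\sqrt{4\ln(8N)/n}\le\frac12$ and $V:=\{x:|v^Tx|\le t\|x\|\}$. Define $\tilde f:=\frac H2\|x\|^2$ on $V$ and $\tilde f:=f_v$ elsewhere. Then (A3) holds with $\omega=2t$, and the size is at most $C\sqrt n$. For $x\in V$,

$$\|g(x)\|\ge\tfrac H2\|x-v/H\|\ge\sqrt3/4.$$

Run the solver on $\frac H2\|x\|^2$ and draw $v$ uniformly. By Proposition 1(i), each of the at most $2N$ evaluated or returned points lies outside $V$ with probability at most $2e^{-nt^2/4}=1/(4N)$.

So for some $v$, with probability at least $\frac12$, all these points lie in $V$. The run on $\tilde f$ is then the same. Hence a noise factor $a$ requires $\varepsilon(C,2ta)\ge\sqrt3/4$, that is, $a\ge c/t$. Rescaling maps $(C,2t)$ to a pair in $\mathcal U$. □

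### 5.2 A bound caused by the uncertainty

**Theorem 3** *Let $\beta>2$, $\Gamma_k\ge2$, $\eta<1/(k+1)$, and $P\ge2k\Lambda^2$. Then every solver with $k$ outputs has noise factor at least $\Gamma_k/400$, even if it is given the whole function $\tilde f$. The hard functions are analytic and strongly convex, with condition number at most $5/3$.*

*Proof* Let $\pi_0,\dots,\pi_k$ attain (1). Put $\lambda:=\Gamma_k$ and $\varepsilon_i:=\varepsilon(\pi_i)$. For $1\le j\le k$, define

$$w_j:=\delta(M_j,\omega_{j-1}),\qquad s_j:=\omega_{j-1}/w_j=\varepsilon(M_j,\omega_{j-1}).$$

The $w_j$ decrease, and (1) gives

$$s_j\ge\lambda^\theta\max\{\varepsilon_{j-1},\varepsilon_j\}.\tag{8}$$

With $\Sigma:=\sum_js_j$ and $H:=\Sigma/w_k$, put

$$f_i(x):=\frac H2\|x\|^2+\frac14\sum_{j=1}^i\omega_{j-1}\sin(x_1/w_j)\quad(0\le i\le k),\qquad\tilde f:=f_k.$$

**The pair $\pi_i$ is valid for $f_i$.** Since $\lambda\ge2$, the $\omega_j$ at least halve and the $M_j$ at least double. Hence $|\tilde f-f_i|\le\omega_i/2$. The quadratic does not contribute to (A4), because $\beta>2$. The $j$th sine term contributes at most $\frac12\omega_{j-1}w_j^{-\beta}=M_j/2$, and these numbers sum to at most $M_i$.

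**The size is at most $P$.** The sine terms have total curvature at most $\frac14\sum_js_j/w_j\le H/4$. So the Hessian eigenvalues lie in $[3H/4,5H/4]$. Since $\|\nabla f_i(0)\|\le\Sigma/4$, we get $\Delta\le\Sigma w_k/24$. In units with $\pi_i=(1,1)$, we have $\Sigma\le k\Lambda$ and $1/\Lambda\le w_k\le\Lambda$. The size is therefore at most $2k\Lambda^2$.

**No point serves two functions.** Call $x$ good for $i$ if $\|\nabla f_i(x)\|\le\lambda^\theta\varepsilon_i/20$. By (8), such a point has $H|x_1|\le\Sigma/4+\Sigma/20$. Thus $|x_1|\le w_k$, and $\cos(x_1/w_j)\ge\frac12$ for all $j$. If $x$ were good for both $i<i'$, then

$$\frac{\lambda^\theta}{10}\max\{\varepsilon_i,\varepsilon_{i'}\}\ge\partial_1(f_{i'}-f_i)(x)\ge\frac18\sum_{j=i+1}^{i'}s_j\overset{(8)}\ge\frac{\lambda^\theta}8\max\{\varepsilon_i,\varepsilon_{i'}\},$$

which is impossible.

All $k+1$ problems have the same oracle, and $k$ points are good for at most $k$ of them. So for some $i$, no output is good with probability at least $1/(k+1)>\eta$. Hence $a^\theta\ge\lambda^\theta/20$, and $\theta\ge\frac12$ gives the claim. □

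### 5.3 The optimal noise factor

**Theorem 4** *Let $\eta<1/(k+1)$, $P\ge Cnk\Lambda^2$, and $(P/\eta)^C\le N\le e^{n/32}$. The infimum $a^*$ of the noise factors of all solvers with $N$ evaluations and $k$ outputs satisfies*

$$a^*\asymp\begin{cases}\sqrt{n/\ln N}&\text{if }\beta=2,\\[2pt] \sqrt{n/\ln N}+\Gamma_k&\text{if }\beta>2.\end{cases}$$

*Proof* Take $S:=\lfloor\sqrt N\rfloor$, so that $\rho\le\sqrt{2n/\ln N}$. The numbers $n,k,m$ and $\Delta/\omega$ are at most $P$. Hence the budget conditions of Theorem 1, with $a=\rho$, and of Theorem 2 hold. These theorems give the upper bounds.

The lower bounds are Proposition 4 and Theorem 3. If $\Gamma_k<2$, Proposition 4 alone suffices. □

For $\beta>2$ and one output, an uncertainty $\Gamma_1$ up to $\sqrt{n/\ln N}$ thus costs only a constant factor. Beyond this threshold it determines the accuracy. On the other hand, $k\ge\log_2(\delta_{\max}/\delta_{\min})$ outputs give $\Gamma_k\le2$. The loss therefore comes entirely from having to say which point is good.

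### 5.4 Solvers without prior knowledge

The next bound allows the constants in a guarantee to depend on $f$ in any way. Let $\mathcal F$ consist of the functions $\frac12\|x\|^2$ plus finitely many sinusoids in $x_1$ whose Hessian eigenvalues lie in $[\frac12,\frac32]$.

**Theorem 5** *Let $0<\zeta\le1$, and let a randomized rule assign $k$ points to every function $\tilde f$. Then there is an $f\in\mathcal F$ with the following property. For arbitrarily small $\omega>0$, there is an oracle satisfying (A3) for which*

$$\Pr\Big(\text{some returned point satisfies }\|g\|\le\tfrac1{60}\sqrt{\zeta\omega/k}\Big)<\zeta .$$

*Proof* Suppose not. Then every $f\in\mathcal F$ has a level $\omega(f)>0$ up to which this probability is at least $\zeta$ for all oracles.

Put $J:=\lfloor k/\zeta\rfloor+1$, $b:=1/(2J)$, and $f_0:=\frac12\|x\|^2$. For $0\le i<J$, let $z_i$ minimize $f_i$. Choose $w_i>0$ with $\omega_i:=2bw_i^2\le\omega(f_i)$ and, if $i>0$, with $w_i\le w_{i-1}/10$. Define

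$$f_{i+1}(x):=f_i(x)+bw_i^2\sin\big((x-z_i)_1/w_i\big).$$

All these functions lie in $\mathcal F$, and $|f_J-f_i|\le\omega_i$.

Since $\|\nabla f_{i+1}(z_i)\|=bw_i$, we have $\frac23bw_i\le\|z_{i+1}-z_i\|\le2bw_i$. Hence $\|z_j-z_i\|\ge\frac49bw_i$ for $j>i$. The $J$ balls with centers $z_i$ and radii $bw_i/10$ are therefore disjoint.

As $\zeta/k\le4b$, a point with $\|\nabla f_i\|\le\frac1{60}\sqrt{\zeta\omega_i/k}$ lies in the $i$th ball. On the input $f_J$, the rule thus hits each ball with probability at least $\zeta$. This gives $J\zeta\le k$, a contradiction. □

Knowing $\omega$ alone removes this barrier. Apply Theorem 2 with $\mathcal U=\{(\ln(1/\omega),\omega)\}$, $P=\omega^{-2}$, a large $\beta$, and a sufficient budget. For each fixed $f\in\mathcal F$, this gives the accuracy $\mathcal O(\omega^s)$ as $\omega\to0$, for any prescribed $s<1$.

### 5.5 Two examples for Lipschitz gradients

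The first example shows that Theorem 1 cannot be obtained by choosing among arbitrary candidate points after a run. In this sense, the remark on identification in [8] is correct.

**Proposition 5** *Let $\beta=2$ and $\lambda\ge4\pi$. There are two problems with a common oracle and $\sqrt{L\omega}=1$, and two points, such that each point is stationary for one problem and has $\|g\|\ge\sqrt\lambda/2$ for the other. Each problem has one of the two points as a stationary point.*

*Proof* Take $f_0:=\frac12\|x\|^2$ and $\tilde f=f_1:=f_0+\sin(\sqrt\lambda x_1)$. The pairs $(1,1)$ and $(2\lambda,1/(2\lambda))$ are valid for $f_0$ and $f_1$, respectively.

The interval $[\sqrt\lambda/2,\sqrt\lambda]$ contains a full period of $\cos(\sqrt\lambda t)$. It therefore contains a zero $t$ of $t+\sqrt\lambda\cos(\sqrt\lambda t)$. The points $0$ and $te_1$ have the stated properties. □

The second example concerns Algorithms 1–4 of [8], in the notation used there.

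**Proposition 6** *Run* `VRDFON` *with $\delta_{\min}=\sqrt\omega$, $\delta_{\max}=2\sqrt\omega$, and $E=\infty$. Fix $n$ and all its other parameters, including the number $\mu=RT_0$ of random directions per iteration. For every small $\omega$, there is a convex problem with $L=1$ and $\Delta\le1$ on which, with probability at least $0.9$, all evaluated points satisfy*

$$\|g\|\ge c\,\omega^{\mu/(2\mu+4)}.$$

*Here and in the proof, constants depend on $n$ and the fixed parameters.*

*Proof* For $\sqrt\omega\le G\le\frac12$, take $\tilde f=f:=G\sqrt{1+\|x\|^2}$ and $\|x^0\|=1/G$. Outside the unit ball, $\|g\|\ge G/\sqrt2$.

Every extrapolation starts with a step size in $[c\sqrt\omega,2\sqrt\omega]$. By convexity, a step $\alpha p$ from $z$ passes the line search test only if $|g(z)^Tp|>\gamma\alpha$. This has two consequences.

First, all trial steps have length at most $CG$. Reaching the unit ball thus takes at least $c/G^2$ iterations.

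Second, $p/\|p\|$ has a density bounded below on the sphere, so both $\pm p$ fail with conditional probability at least $c\sqrt\omega/G$. An iteration is therefore unsuccessful with conditional probability at least $(c\sqrt\omega/G)^\mu$. The solver ends one iteration after a bounded number of unsuccessful ones. Its expected number of iterations is thus at most $C(G/\sqrt\omega)^\mu$.

By Markov's inequality, the unit ball is reached with probability at most $CG^{\mu+2}\omega^{-\mu/2}$. Take $G$ to be a small multiple of $\omega^{\mu/(2\mu+4)}$. □

The exponent is below $\frac12$. Hence the constant in [8, Theorem 4(i)] cannot be bounded in terms of $n$, $L$, $\Delta$ and the fixed parameters. Its proof absorbs a factor $\gamma_e^{E-1}$, which by [8, (12)] grows at least like $\omega^{-1/2}$. Theorem 1 provides a uniform bound of the intended order for `NS`.

## 6 Conclusion

Under the assumptions (A1)–(A3) of [8], the optimal order of accuracy is attained at a named point without noise level tuning. For higher smoothness, the price of uncertainty is the additive term $\Gamma_k$. Both statements are sharp in the parameter range of Theorem 4. With no prior information and boundedly many outputs, the order $\sqrt\omega$ cannot be improved.

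The lower bounds use worst-case deterministic noise and do not apply to independent centered noise. We do not claim that the evaluation count of `SD`, or the additive term in that of `NS`, is optimal.
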